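# Absorbing Discrete Diffusion Can Need Exponentially More Depth than Every Autoregressive Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou et al. (2025) showed that absorbing discrete diffusion trains one time-independent network on the autoregressive loss averaged over all generation orders. We determine what sharing this network costs in depth, for attention networks of any width with bounded Lipschitz constants and bounded content scores. We construct binary data of length $d$ on which each of the $d!$ orders reaches perplexity close to 1 at depth $\log\log d+O(1)$. On the same data, the diffusion perplexity bound stays close to 2, the value for random guessing, until the depth is $\Omega(\log d)$. No complexity assumption is used. The exponential gap is the largest possible: for every binary data distribution, per-order networks of depth $L$ can be replaced by one network of depth $2^{O(L)}$ with nearly the same loss. For unrestricted constant-depth networks of polynomial size, we show that sharing loses more than $d^{1-\varepsilon}$ bits on data that one layer models exactly in every order, unless logarithmic space is contained in non-uniform $\mathsf{TC}^0$.

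## 1 Introduction

An autoregressive language model commits to one order of the tokens and learns the $d$ conditionals along it. Absorbing discrete diffusion (Austin et al., 2021) makes no such commitment and learns to fill in randomly masked tokens. Ou et al. (2025) related the two precisely. Their model, RADD, outputs conditionals of clean data without a time input. Its loss equals the any-order autoregressive loss $\mathbb E_\pi\mathcal L_\pi$, so it can be read as an ensemble with one member for each order $\pi$.

This identity suggests that diffusion can fall behind only when some orders are harder than others. Kim et al. (2025) exhibited that effect. However, the identity concerns a fixed network $c$. The best diffusion model in a class attains $\min_c\mathbb E_\pi\mathcal L_\pi(c)$, whereas an ensemble with separate weights attains $\mathbb E_\pi\min_c\mathcal L_\pi(c)$. We ask how far the equivalence of losses extends to an equivalence of models: *if every order has a good shallow network, how deep must the shared network be?*

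The answer is one exponential. The hard data are simple. Put a random bit on each vertex of a graph, and let each token record whether the two ends of an edge disagree. In any fixed order, most tokens are the parity of a short path of earlier tokens, and this path can be stored in the weights. A shared network must instead find a path that the current mask has left intact.

Our contributions are as follows.

- **An unconditional depth separation.** Every order is easy for one attention layer. A shared network with the same bounds needs $\Omega(\log d/\log\log d)$ layers to do appreciably better than guessing. With constant bounds, the two depths are $\log\log d+O(1)$ and $\Theta(\log d)$ (Theorem 1).
- **A matching upper bound.** One exponential suffices for every binary data distribution, independently of the sequence length (Theorem 2).
- **A characterization without bounds on the weights.** Constant-depth networks of polynomial size can approximately denoise all graph data if and only if they can simulate logarithmic space (Theorem 3).

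## 2 Background

Logarithms are in base 2, $H$ denotes entropy, and $h$ is the binary entropy function.

### 2.1 Absorbing diffusion and any-order autoregressive models

Let $x\sim p$ take values in $\{0,1\}^d$. A *denoiser* $c$ maps a sequence $z\in\{0,1,[\mathbf M]\}^d$ to $d$ numbers in $[0,1]$, its probabilities that each token is 1. For $i\notin S$, we write $c(x^i\mid x^S)$ for the probability it gives to $x^i$ when exactly the positions in $S$ are visible. Its loss in the order $\pi$ is

$$\mathcal L_\pi(c)=\mathbb E_x\sum_{l=1}^d-\log c\big(x^{\pi(l)}\mid x^{\pi(<l)}\big).$$

By Theorem 2 of Ou et al. (2025), the absorbing diffusion objective with infinite total noise equals $\mathcal L_{AO}(c)=\mathbb E_\pi\mathcal L_\pi(c)$ for uniform $\pi$. The perplexity they report is $2^{\mathcal L_{AO}/d}$. Generating $\pi$ from independent uniform arrival times gives

$$\mathcal L_{AO}(c)=\sum_{i=1}^d\int_0^1\mathbb E\big[-\log c(x^i\mid x^{S_\rho})\big]\,d\rho. \tag{2.1}$$

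Here $S_\rho$ contains each position other than $i$ independently with probability $\rho$. This is their $\lambda$-DCE loss with $\rho=1-\lambda$. The true conditionals attain $H(p)$ in every order, and the constant $1/2$ attains $d$.

### 2.2 Bounded attention networks

Fix an integer $B\ge2$. All states lie in the unit ball of a Euclidean space of any finite dimension. For maps with several arguments, Lipschitz constants refer to the sum of the distances.

A **$(B,L)$-network** has layers $0,\dots,L$. Layer 0 has $d$ slots, and slot $j$ holds an arbitrary embedding of $(j,z^j)$. Each later layer has any finite number of slots. A slot reads the states $u_j$ of the previous layer and computes $F(u_r,a_1,\dots,a_m)$. Here $r$ is a fixed slot, $m\le B$, and each head has the form

$$a=\frac{\sum_j w_j\,e^{s_j(u_r,u_j)}\,v_j(u_j)}{\sum_j w_j\,e^{s_j(u_r,u_j)}}. \tag{2.2}$$

The requirements are:

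- $w$ is an arbitrary fixed probability vector, so positional biases are unrestricted;
- $F$, $v_j$ and $s_j$ are $B$-Lipschitz;
- $F$ and $v_j$ map into the unit ball, and $|s_j|\le\ln B$.

All of these may differ between layers, slots and heads. The last layer has $d$ scalar slots with values in $[0,1]$, which are the outputs.

The usual transformer has $d$ slots per layer, and extra slots act as register tokens. A pre-norm softmax transformer with fixed weights and Lipschitz normalization fits the definition after its states are rescaled. The resulting $B$ depends on the weights but not on $d$.

## 3 The depth cost of sharing one network across orders

Section 3.1 gives the separation, and Section 3.2 shows that it is optimal. Section 3.3 removes the bounds on the weights.

### 3.1 Data that are easy in every order and hard for diffusion

Let $G$ be a graph with $d$ edges, which serve as the token positions. The *graph data* $p_G$ are obtained by drawing independent uniform bits $y_u$ for the vertices and setting

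$$x^{uv}=y_u\oplus y_v .$$

Their conditionals are explicit. Let $e=uv\notin S$.

- If a path in $S$ joins $u$ to $v$, then $x^e$ is the parity of the tokens on that path.
- Otherwise $x^e$ is uniform and independent of $x^S$. Indeed, flipping $y$ on the component of $u$ in $S$ changes $x^e$ and preserves $x^S$.

**Theorem 1.** *(Exponential depth separation, proof in Appendix B.) For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, for all large $d$, some graph data on $\{0,1\}^d$ have the following properties. Put $k=2\lceil\log d\rceil$.*

*(a) For every order $\pi$ there is a $(k,1)$-network $c_\pi$, with one head and scalar states, such that $\mathcal L_\pi(c_\pi)\le\delta d$. The same denoiser is also a $(2,\lceil\log k\rceil)$-network.*

*(b) Every $(B,L)$-network $c$ with $L\log B\le\gamma\log d$ has $\mathcal L_{AO}(c)\ge(1-\delta)d$. This remains true if a different such network is used for each $\rho$ in (2.1).*

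Thus extra width, register tokens and time conditioning do not help. The per-order networks, in contrast, can be written down from $G$ and $\pi$ in polynomial time.

Every denoiser is a $(B,\lceil\log_Bd\rceil+1)$-network by Lemma 2, so part (b) is tight up to a constant factor. For loss $\delta d$ we obtain:

| Bound $B$ | Depth sufficient for each order | Depth of the shared network |
|---|---|---|
| $2$ | $\log\log d+O(1)$ | $\Theta(\log d)$ |
| $2\lceil\log d\rceil$ | $1$ | $\Theta(\log d/\log\log d)$ |

The proof of (b) has two parts. First, each output of a $(B,L)$-network can be estimated from $B^{O(L)}$ randomly chosen positions, although attention reaches the whole sequence. Second, in a graph of logarithmic girth, so small a set of edges rarely contains a visible path between the ends of the target edge.

### 3.2 One exponential always suffices

**Theorem 2.** *(Merging all orders, proof in Appendix C.) There is an absolute constant $C$, and for every $\delta\in(0,1)$ a constant $C_\delta$, such that the following holds. Let $p$ be any distribution on $\{0,1\}^d$, and let $c_\pi$ be a $(B,L)$-network for each order $\pi$. Then there is one $(2,L')$-network $c$ with*

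$$L'\le C_\delta B^{CL}\qquad\text{and}\qquad \mathcal L_{AO}(c)\le\mathbb E_\pi\mathcal L_\pi(c_\pi)+\delta d .$$

The bound on $L'$ does not involve $d$, and $c$ has no time input. For $B=2$ and fixed $\delta<1/3$, Theorems 1 and 2 show that the worst-case cost of sharing is

$$L\ \longmapsto\ 2^{\Theta(L)} .$$

The difficulty is that different orders may use unrelated tokens to predict the same position. We show that the best visible set of at most $k$ tokens has entropy $O(k)$ as a function of the mask. A fixed context of $2^{O(k)}$ positions therefore contains it with high probability.

### 3.3 Removing the bounds on the weights

Theorem 1 does not cover attention scores of order $\log d$, which allow sharp retrieval by content. To include them, we consider *$\mathsf{TC}^0$ denoisers*. These are non-uniform families of constant-depth, polynomial-size threshold circuits that output their probabilities in binary. Constant-depth transformers with logarithmic precision belong to this class (Merrill & Sabharwal, 2023).

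**Theorem 3.** *(Sharing is complete for logarithmic space, proof in Appendix D.) On any graph data, every order has a one-layer network with loss exactly $H(p_G)$, whose outputs are constants or parities. For each $\varepsilon\in(0,1)$, the following are equivalent.*

1. *For every sequence of graphs $G_d$ with $d$ edges, some $\mathsf{TC}^0$ denoiser has $\mathcal L_{AO}=H(p_{G_d})$.*
2. *For every such sequence of disjoint unions of cliques, some $\mathsf{TC}^0$ denoiser has $\mathcal L_{AO}\le H(p_{G_d})+d^{1-\varepsilon}$ for all large $d$.*
3. $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$.

The third statement is widely believed to be false. It is a worst-case statement, whereas the loss sees only independent random masks. We connect the two by hiding a worst-case instance in a random mask near the percolation threshold.

The same reduction rules out statement 2 unconditionally for constant-depth, polynomial-size circuits with AND, OR, NOT and parity gates. Each order needs only one such gate per token.

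## 4 Related work

**Order and capacity in masked models.** Uria et al. (2014) introduced weight sharing across orders. Hoogeboom et al. (2022) and Ou et al. (2025) identified its objective with that of absorbing diffusion. Shih et al. (2022) argued that redundant conditionals waste capacity.

The closest lower bounds we know are those of Kim et al. (2025). Under average-case hardness conjectures, they give data that are easy in one order and have hard masked subproblems. Such a comparison does not distinguish the cost of bad orders from the cost of sharing. Theorem 1 makes every order easy, needs no conjecture, and has a matching upper bound.

Yang et al. (2026) give a capacity separation for shared output features, and Arnon et al. (2026) study the limits of stateless generation in fixed and flexible orders. Finite-window denoisers are analyzed in *Point-to-set correlations and masked diffusions* (2026). Our networks have no window.

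**Depth of transformers.** Hahn (2020) bounded the influence of a single token on soft attention with fixed weights. Our class allows arbitrary positional biases, under which one token can have large influence. Graph connectivity is a standard obstacle for shallow transformers (Merrill & Sabharwal, 2023; Sanford et al., 2024). In those works the graph is the input. Here the connectivity problem comes from the mask, and fixing any order removes it.

**Proof techniques.** Lemma 1 applies multilevel Monte Carlo (Giles, 2008), which Syed & Wang (2023) used for repeatedly nested expectations. Theorem 1(a) uses the greedy spanner of Althöfer et al. (1993). Lemma 3 is an entropy version of a phenomenon known from Friedgut's (1998) junta theorem and from decision list compression (Lovett et al., 2020). Massoulié et al. (2019) studied when paths planted in sparse random graphs are undetectable. We prove the version we need.

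## 5 Conclusion

Absorbing diffusion and the ensemble of autoregressive orders have the same loss function, but they can need very different networks. For bounded attention networks, sharing costs one exponential in depth in the worst case. For unrestricted constant-depth networks, denoising graph data is as hard as logarithmic space.

**Limitation.** The constant $\gamma$ is small, and we make no claim about natural text. The network in Theorem 2 is very wide, although its state dimension does not depend on $d$. The gap in Theorem 3 is $d^{1-\varepsilon}$ rather than linear.

Our lower bounds concern $\mathcal L_{AO}$, the quantity that RADD trains and reports. Theorem 1(b) does not extend to the exact likelihood of the mixture over orders. The network in part (a) uses a set $T$ of at most $\delta d$ tokens to predict all the others. A fraction $\binom d{|T|}^{-1}$ of the orders reveal $T$ first, so its mixture has negative log-likelihood at most $(\delta+h(\delta))d$.

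## References

- M. Ajtai, M. Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. Discrete Comput. Geom., 1993.
- G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.
- J. Austin et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- S. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. J. Algorithms, 1987.
- P. Erdős. Graph theory and probability. Canad. J. Math., 1959.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. Combinatorica, 1998.
- M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
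- E. Hoogeboom et al. Autoregressive diffusion models. ICLR, 2022.
- N. Immerman, S. Landau. The complexity of iterated multiplication. Inf. Comput., 1995.
- J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML, 2025.
- S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. STOC, 2020.
- L. Massoulié, L. Stephan, D. Towsley. Planting trees in graphs, and finding them back. COLT, 2019.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.
- J. Ou, S. Nie, K. Xue, F. Zhu, J. Sun, Z. Li, C. Li. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025. arXiv:2406.03736.
- *Point-to-set correlations and masked diffusions.* arXiv:2612.06473, 2026.
- A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. Math. Notes, 1987.
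- O. Reingold. Undirected connectivity in log-space. J. ACM, 2008.
- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. NeurIPS, 2024.
- A. Shih, D. Sadigh, S. Ermon. Training and inference on any-order autoregressive models the right way. NeurIPS, 2022.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- B. Uria, I. Murray, H. Larochelle. A deep and tractable density estimator. ICML, 2014.
- C. Yang, Y. Lyu, T. Hu. OrderGPT: Generation order as a learnable modeling choice. arXiv:2610.25949, 2026.

## A Depth and the number of tokens read

The two lemmas of this section translate between the depth of a network and the number of positions on which an output depends.

**Lemma 1.** *(Bounded networks read few tokens.) There is an absolute constant $C$ with the following property. Let $u$ be an output of a $(B,L)$-network and let $\varepsilon\in(0,1]$. There is a random $[0,1]$-valued function $U$, each realization of which depends on at most $B^{CL}\varepsilon^{-3}$ positions, such that $\mathbb E|U(z)-u(z)|\le\varepsilon$ for every input $z$.*

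*Proof.* Say that a vector-valued function $u$ of the input has *cost at most $\kappa$* if, for every $\varepsilon\in(0,1]$, there is a random function $U$ such that

- each realization of $U$ depends on at most $\kappa\varepsilon^{-3}$ positions, and
- $\mathbb E\|U(z)-u(z)\|^2\le\varepsilon^2$ for all $z$.

We may project $U$ onto any closed convex set containing the range of $u$, since this does not increase the error. The slots of layer 0 have cost at most 1. We now prove two closure rules.

*Lipschitz maps.* Let $u_1,\dots,u_m$ have cost at most $\kappa$. Let $F$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, on a product of closed convex sets containing their ranges. Approximate each argument to accuracy $\varepsilon/(\Lambda m)$, project, and apply $F$. By Minkowski's inequality, $F(u_1,\dots,u_m)$ has cost at most $m(\Lambda m)^3\kappa$.

*Fixed averages.* Let each $u_j$ have cost at most $\kappa$ and satisfy $\|u_j\|\le1$, and let $w$ be a probability vector. We claim that $u=\sum_jw_ju_j$ has cost at most $5120\kappa$.

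Let $R$ be the least integer with $2^{-R}\le\varepsilon/2$, so that $2^R<4/\varepsilon$. Let $U_j^{(r)}$ approximate $u_j$ to accuracy $2^{-r}$, with $U_j^{(0)}=0$. For $1\le r\le R$, draw $j\sim w$ and put

$$D_r=U_j^{(r)}-U_j^{(r-1)} .$$

Then $\mathbb E\|D_r(z)\|^2\le9\cdot4^{-r}$, and $D_r$ depends on at most $2\kappa8^r$ positions. Let $\bar D_r$ be the mean of $15\cdot5^{R-r}$ copies of $D_r$, with all copies at all levels independent, and put $U=\sum_r\bar D_r$.

The expectations telescope, so $\|\mathbb EU(z)-u(z)\|\le2^{-R}$. The variance is at most

$$\sum_{r=1}^R\frac{9\cdot4^{-r}}{15\cdot5^{R-r}}\le3\cdot4^{-R}.$$

The mean squared error is therefore at most $4\cdot4^{-R}\le\varepsilon^2$. The number of positions is at most

$$\sum_{r=1}^R30\kappa\,5^{R-r}8^r\le80\kappa\,8^R\le5120\,\kappa\,\varepsilon^{-3},$$

which proves the claim.

*One layer.* Divide the numerator and denominator of (2.2) by $B$. The terms $e^{s_j}v_j/B$ and $e^{s_j}/B$ have norm at most 1 and are $2B$-Lipschitz in $(u_r,u_j)$. Both sums are fixed averages of such terms. The denominator lies in $[B^{-2},1]$, where the quotient is $B^4$-Lipschitz. Finally, $F$ is $B$-Lipschitz and has at most $B+1$ arguments.

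One layer therefore multiplies the cost by at most a fixed polynomial in $B$. Since $B\ge2$, this factor is at most $B^C$. Induction on the layers and Jensen's inequality finish the proof. ∎

**Lemma 2.** *(Few tokens need little depth.) If each output of a denoiser depends on at most $Q\ge1$ positions, then the denoiser is a $(B,\lceil\log_BQ\rceil+1)$-network.*

*Proof.* Embed the three symbols as standard basis vectors. For each output, build a $B$-ary tree of slots over its positions. A slot fetches its children with heads whose vectors $w$ are point masses, and returns their tensor product. This map is 1-Lipschitz on unit balls.

The root then holds the basis vector that names the symbols in those positions. Let $f(a)\in[0,1]$ be the desired output for basis vector $a$. The last layer applies $u\mapsto\sum_af(a)u_a^2$. On the unit ball this map is 2-Lipschitz and takes values in $[0,1]$. ∎

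## B Proof of Theorem 1

We first choose the graph, then build the per-order networks, and finally bound the shared loss.

### B.1 The graph

We use the deletion argument of Erdős (1959). Put $V=\lfloor\delta d/2\rfloor$, $a=16/\delta$ and $g=\lfloor\log_ad\rfloor$. On $V$ vertices, include each edge independently with probability $a/V$.

For large $d$, the expected number of edges is $a(V-1)/2\ge3d$. The expected number of cycles of length at most $g$ is at most $\sum_{\ell\le g}a^\ell\le2d$. For some outcome, deleting one edge from each such cycle therefore leaves at least $d$ edges. Keep exactly $d$ of them. The resulting graph $G$ has no cycle of length at most $g$.

### B.2 Every order is easy

Scan the edges in the order $\pi$. Add an edge to a set $T$ unless its ends are already joined by a path of at most $k$ edges of $T$. Then $T$ has no cycle of length at most $k+1$.

We claim that $|T|<2V$. Otherwise, repeatedly removing vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. From any of its vertices there are more than $2^{k/2}\ge V$ non-backtracking walks of length $k/2$. Two of them share an endpoint, which gives a cycle of length at most $k$. This is a contradiction.

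For $e\in T$, output $1/2$. For $e\notin T$, the token $x^e$ is the parity of $m\le k$ earlier tokens. Embed the symbol 1 as 1 and the other symbols as 0. Attend uniformly to those $m$ positions with zero scores, and apply

$$t\mapsto\operatorname{dist}(mt,2\mathbb Z).$$

This map is $m$-Lipschitz and returns the parity. Hence $\mathcal L_\pi(c_\pi)=|T|\le\delta d$.

The case $m=2$ computes XOR with $B=2$. A binary tree of such slots computes the same outputs at depth $\lceil\log k\rceil$. This proves (a).

### B.3 The shared network is close to guessing

Put $r=\lfloor g/2\rfloor$. Fix an edge $e=uv$ and a set $J$ of at most $Q$ edges. We claim that

$$\Pr[\,u\text{ and }v\text{ are joined in }J\cap S_\rho\,]\le2Q\rho^r. \tag{B.1}$$

A joining path forms a cycle with $e$, so its length is at least $g\ge r$. Its first $r$ edges form a visible path from $u$ inside $J$. Distinct paths of length $r$ from $u$ have distinct endpoints, since $G$ has no cycle of length at most $2r$. As $J$ touches at most $2Q$ vertices, it contains at most $2Q$ such paths. Each is visible with probability $\rho^r$, which proves (B.1).

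Apply Lemma 1 to output $e$ with $\varepsilon=\delta/12$, and put $Q=B^{CL}\varepsilon^{-3}$. Condition on the random function $U$, and let $J$ be the set of positions it reads. When the event in (B.1) fails, $x^e$ is uniform and independent of the symbols in $J$. In that case $U$ gives $x^e$ probability $1/2$ on average. Consequently,

$$\mathbb E\,c(x^e\mid x^{S_\rho})\le\tfrac12+Q\rho^r+\varepsilon .$$

There is $\beta=\beta(\delta)>0$ such that $(1-\delta/2)^r\le d^{-\beta}$ for large $d$. Take $\gamma=\beta/(2C)$. If $L\log B\le\gamma\log d$ and $\rho\le1-\delta/2$, then for large $d$

$$Q\rho^r\le\varepsilon^{-3}d^{-\beta/2}\le\varepsilon .$$

Jensen's inequality now gives

$$\mathbb E[-\log c(x^e\mid x^{S_\rho})]\ge1-\log(1+4\varepsilon)\ge1-\delta/2 .$$

The integrand of (2.1) is nonnegative for the remaining $\rho$, so

$$\mathcal L_{AO}(c)\ge(1-\delta/2)^2d\ge(1-\delta)d .$$

Each $\rho$ was treated separately, so the network may depend on $\rho$. ∎

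## C Proof of Theorem 2

We begin with an entropy bound. We then reduce each order to small contexts and merge these contexts across orders.

### C.1 The first visible set has small entropy

**Lemma 3.** *Fix an ordered list of sets of size at most $k$ that includes the empty set. Let $J(S)$ be the first listed set contained in $S$. If $S$ contains each element independently with probability $\rho>0$, then $H(J(S))\le k/\rho$.*

*Proof.* Let $\xi_j$ indicate that $j\in S$. The chain rule and the independence of the $\xi_j$ give

$$H(J)=\sum_jI(J;\xi_j\mid\xi_{<j})\le\sum_jI(J;\xi_j\mid\xi_{\ne j})=h(\rho)\sum_j\Pr\big[J(S\cup\{j\})\ne J(S\setminus\{j\})\big].$$

If $j\notin J(S\cup\{j\})$, then that set is also the first one contained in $S\setminus\{j\}$. So the $j$-th probability is at most

$$\Pr[j\in J(S\cup\{j\})]=\Pr[j\in J(S)]/\rho .$$

Sum over $j$, using $|J(S)|\le k$ and $h(\rho)\le1$. ∎

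### C.2 Each order needs only small contexts

Put $\eta=\delta/20$ and $k=\lceil B^{CL}\eta^{-6}\rceil$. For $i\notin S$, define

$$\varphi_i(S)=\min_{J\subseteq S,\ |J|\le k}H(x^i\mid x^J),\qquad\bar\varphi_i(\rho)=\mathbb E\,\varphi_i(S_\rho).$$

Fix $\pi$ and $l$, and let $i=\pi(l)$ and $S=\pi(<l)$. Apply Lemma 1 to output $i$ of $c_\pi$ with accuracy $\eta^2$, and predict $x^i$ with $(1-2\eta)U+\eta$.

The function $-\log$ is $1/(\eta\ln2)$-Lipschitz on $[\eta,1]$. The expected loss of this predictor therefore exceeds that of $c_\pi$ by at most

$$-\log(1-2\eta)+\eta/\ln2\le5\eta=\delta/4 .$$

For this fixed $S$, every realization of the predictor is a function of at most $k$ tokens in $S$. Its loss is thus at least $\varphi_i(S)$. Summing over $l$ and averaging over $\pi$ as in (2.1) gives

$$\sum_i\int_0^1\bar\varphi_i(\rho)\,d\rho\le\mathbb E_\pi\mathcal L_\pi(c_\pi)+\delta d/4. \tag{C.1}$$

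### C.3 One context serves all masks

Fix $i$. List the sets $J\not\ni i$ of size at most $k$ in increasing order of $H(x^i\mid x^J)$, breaking ties in a fixed way. Then $J(S)$ attains $\varphi_i(S)$.

Put $m=\lceil2/\delta\rceil$ and consider a grid point $\rho=t/m$ with $1\le t<m$. Lemma 3 gives $H(J(S_\rho))\le km$. Call a set *frequent* at $\rho$ if $J(S_\rho)$ equals it with probability at least $2^{-4km/\delta}$. Markov's inequality, applied to the negative logarithm of this probability, shows that $J(S_\rho)$ is frequent with probability at least $1-\delta/4$.

Let $K_i$ be the union of all frequent sets at all grid points. Then

$$|K_i|\le mk\,2^{4km/\delta}.$$

Define the shared denoiser by $c(x^i\mid x^S)=p(x^i\mid x^{S\cap K_i})$, with value $1/2$ on contexts of probability zero. Let $\psi_i(\rho)$ be its expected loss on position $i$ under $S_\rho$.

Both $\psi_i$ and $\bar\varphi_i$ are nonincreasing and take values in $[0,1]$. At a grid point, $J(S_\rho)\subseteq S_\rho\cap K_i$ with probability at least $1-\delta/4$, so $\psi_i\le\bar\varphi_i+\delta/4$ there. Hence

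$$\int_0^1\psi_i\le\frac1m+\frac1m\sum_{t=1}^{m-1}\psi_i(t/m)\le\frac{3\delta}4+\frac1m\sum_{t=1}^{m-1}\bar\varphi_i(t/m)\le\frac{3\delta}4+\int_0^1\bar\varphi_i .$$

Summing over $i$ and using (C.1) proves the loss bound. Output $i$ depends only on the positions in $K_i$. By Lemma 2, $c$ is a $(2,L')$-network with

$$L'\le\log(mk)+4km/\delta+2\le C_\delta B^{CL}.\qquad∎$$

## D Proof of Theorem 3

We first prove the upper bounds. For the implication from 2 to 3, we find a mask rate at which the denoiser rarely errs, hide a family of paths in the mask, and read off a product of permutations.

### D.1 Upper bounds

Run the procedure of Appendix B.2 with no limit on the path length. An edge enters $T$ exactly when earlier edges do not join its ends. Every output is then the true conditional, so $\mathcal L_\pi=H(p_G)$.

Statement 1 clearly implies 2. To see that 3 implies 1, form a graph on the pairs $(u,b)$ with $b\in\{0,1\}$. Join $(u,b)$ to $(v,b\oplus x^{uv})$ for every visible edge $uv$. The true probability that a masked token $x^{uv}$ equals 1 is

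- $1$ if $(u,0)$ is connected to $(v,1)$,
- $0$ if $(u,0)$ is connected to $(v,0)$,
- $1/2$ otherwise.

Undirected connectivity is in logarithmic space (Reingold, 2008), so statement 3 gives an exact $\mathsf{TC}^0$ denoiser.

### D.2 A mask rate with few errors

Put $n=\lfloor d^{\varepsilon/23}\rfloor$ and $V=n^7$. Every large $n$ arises from some $d$ that is polynomial in $n$. Let $G_d$ consist of $\lfloor d/\binom V2\rfloor\ge d/V^2$ disjoint cliques on $V$ vertices, with isolated edges added to reach $d$ edges. Let $c$ be the denoiser given by statement 2. Its *guess* for a token is 1 if its output is at least $1/2$, and 0 otherwise.

Let $D_e(\rho)$ be the expected KL divergence from the true conditional of $x^e$ to that of $c$, under $S_\rho$. By (2.1),

$$\sum_e\int_0^1D_e(\rho)\,d\rho\le d^{1-\varepsilon}.$$

Average over the cliques and over $\rho=\lambda/V$ with $\lambda\in[1-2/n,\,1-1/n]$. These $\rho$ form an interval of length $1/(nV)$. We obtain a clique $K$ and one such $\rho$ with

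$$\sum_{e\in K}D_e(\rho)\le nV^3d^{-\varepsilon}\le1/n .$$

Let $\mu$ be the joint law of $x$ and a mask that shows each token independently with probability $\rho$. Let $\mathcal E$ be the event that some masked edge of $K$ has its ends joined by visible edges and is guessed incorrectly. Such an edge has a deterministic true conditional, so a wrong guess costs at least one bit of divergence. Therefore

$$\mu(\mathcal E)\le1/n .$$

### D.3 Hiding paths in the mask

Let $P$ consist of $n$ disjoint paths with $n$ edges each, on $m=n(n+1)$ vertices. Let $\iota$ be a uniform injection of these vertices into those of $K$. Sample from $\mu$, call the visible subgraph of $K$ by the name $\Gamma$, and additionally reveal the edges of $\iota(P)$. Let $\nu$ be the resulting law.

The density $R=d\nu/d\mu$ equals $\rho^{-n^2}\Pr_\iota[\iota(P)\text{ is visible}]$. With an independent copy $\iota'$ of $\iota$,

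$$\mathbb E_\mu R^2=\mathbb E\,\rho^{-|\iota(P)\cap\iota'(P)|}\le\sum_{A\subseteq E(P)}\rho^{-|A|}\Pr[\iota(A)\subseteq\iota'(P)],$$

where the intersection counts edges.

Suppose $A$ has $t$ components and $a$ edges. Then $a\le nt$, and $A$ has $a+t$ vertices. We use three counts.

- Each component is determined by its two ends, so at most $m^{2t}$ sets $A$ have $t$ components.
- Given $\iota'$, there are at most $(2m)^t$ ways to place $A$ in $\iota'(P)$, by choosing a start and a direction for each component.
- Each placement has probability at most $(V-m)^{-(a+t)}$.

For large $n$, we have $\lambda^{-n}\le8$ and $(1-m/V)^{-(n+1)}\le2$. The term for $A$ is then at most

$$(2m/V)^t\,\lambda^{-nt}\,(1-m/V)^{-(n+1)t}\le(32m/V)^t .$$

Since $m^3\le8n^6$ and $V=n^7$, for large $n$ we get

$$\mathbb E_\mu R^2\le\sum_{t\ge0}(32m^3/V)^t\le2 .$$

The Cauchy–Schwarz inequality gives

$$\nu(\mathcal E)\le\sqrt{2/n}. \tag{D.1}$$

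### D.4 The reduction

We use the following published result. Given permutations $\sigma_1,\dots,\sigma_n$ of $\{1,\dots,n\}$ as permutation matrices, deciding whether $\sigma_n\circ\dots\circ\sigma_1(1)=1$ is complete for logarithmic space under $\mathsf{AC}^0$ reductions (Cook & McKenzie, 1987; Immerman & Landau, 1995).

Given an instance, let $P$ have vertices $(t,j)$ for $0\le t\le n$ and $1\le j\le n$. Join $(t-1,j)$ to $(t,\sigma_t(j))$. This graph is a union of $n$ disjoint paths with $n$ edges each. Run the experiment of Appendix D.3, and let $e$ be the edge between $\iota(0,1)$ and $\iota(n,1)$. Accept if the guess for $x^e$ is correct.

*Yes-instances.* A planted path joins the ends of $e$. The edge $e$ is masked unless it lies in $\Gamma$, which has probability $\rho$. By (D.1), we accept with probability $1-o(1)$.

*No-instances.* The ends of $e$ lie on different planted paths. Visible edges can join them only if $\Gamma$ joins two distinct planted vertices. Two given vertices are joined in $\Gamma$ with probability at most

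$$\sum_{\ell\ge1}V^{\ell-1}\rho^\ell\le\frac1{V(1-\lambda)}\le\frac nV .$$

So the ends of $e$ are joined with probability at most $m^2n/V=o(1)$. When they are not joined, $x^e$ is independent of the input. We therefore accept with probability at most $1/2+o(1)$.

Take $O(n^3)$ independent repetitions. By Hoeffding's inequality and a union bound over the at most $2^{n^3}$ instances, one fixed choice of all the randomness works for every instance. With this choice, at least 90% of the repetitions accept on yes-instances and at most 60% accept on no-instances.

Once the randomness is fixed, each input symbol of $c$ is either constant or determined by one entry of a permutation matrix. Each $x^e$ is a constant. Polynomially many copies of $c$ and one more threshold gate therefore decide the problem in constant depth. This proves statement 3. ∎

Finally, the last threshold gate only needs to distinguish 90% from 60%, which can be done in non-uniform $\mathsf{AC}^0$ (Ajtai & Ben-Or, 1984). A denoiser in $\mathsf{AC}^0[\oplus]$ satisfying statement 2 would thus place logarithmic space, and with it majority, in $\mathsf{AC}^0[\oplus]$. Razborov (1987) proved that majority is not in this class, which gives the unconditional claim in Section 3.3.
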